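\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TF}{\texttt{TF}}
\newcommand{\eps}{\epsilon}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\x}{\bm{x}}
\newcommand{\s}{\bm{s}}
\newcommand{\w}{\bm{w}}
\newcommand{\va}{\bm{a}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vr}{\bm{r}}
\newcommand{\M}{\bm{M}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\I}{\bm{I}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
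\DeclareMathOperator{\adj}{adj}

\title{Chain-of-Thought without Condition Numbers:\\ Optimal In-Context Learning of ReLU MLPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chain-of-thought (CoT) prompt shows a model the intermediate steps of each example. Li et al.\ (2023) proved that such prompts let a transformer learn an $L$-layer perceptron (MLP) of width $k$ in context, to any resolution $\eps$. Their theorem needs an invertible activation, feature matrices with finite condition number $\kappa$, and an oracle that runs $O(\kappa^2\log(1/\eps))$ gradient steps. We remove all three requirements. Our softmax transformer handles ReLU and has $O(\log k)$ layers, regardless of $\kappa$, $\eps$, $L$ and the number $n$ of examples. For every bounded input distribution it fails with probability at most $D/(n+1)$, where $D$ is at most the number of weights for ReLU and at most $Lk$ for leaky ReLU. We prove matching lower bounds for all predictors. Finally, we find the sharp asymptotic sample complexity of predicting Gaussian ReLU networks to arbitrary resolution. With $d$ inputs and one hidden layer of $k$ neurons it is $\max(2d,k)$. With more layers it has order $k^{1+\rho}(\log k)^{1/2-\rho}$, where $\rho=1/\pi$ for two hidden layers and $\rho$ increases to $1$ with depth.
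\end{abstract}

\section{Introduction}

Transformers often solve a task better when they are shown, and asked to produce, its intermediate steps. \citet{li2023} proposed a simple model of this effect. The task is an unknown MLP, the steps are its hidden layers, and the transformer predicts the layers of a test input one at a time. Their main theorem splits each prediction into two phases. The transformer filters the inputs and outputs of one layer from the prompt, and then passes them to a linear regression oracle.

That argument inverts the activation, so it excludes the ReLU networks used in the accompanying experiments. It also assumes that every hidden feature matrix has full column rank, and its cost grows with their condition numbers. These matrices are produced by the unknown network. The resulting sample complexity, about one example per neuron of the widest layer, is therefore conditional. This leads to our question:

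\begin{center}
\emph{How many CoT examples does an arbitrary MLP require, and can a shallow transformer attain this number?}
\end{center}

We answer it with the following contributions.
\begin{itemize}
\item \textbf{Learning without an oracle or a condition number:} Theorem~\ref{thm:main} gives a complete transformer of depth $O(\log k)$ for ReLU, leaky ReLU and linear layers. It filters the prompt separately for each neuron. Its guarantee holds for every bounded input distribution, including those with singular feature matrices.
\item \textbf{Optimality:} Theorem~\ref{thm:opt} shows that no predictor has a better worst-case failure probability, up to a factor that tends to $1$ for exchangeable inputs and to $e$ for i.i.d.\ inputs. As $\eps\to0$, the construction is also Bayes optimal for every prior with a density.
\item \textbf{Sharp thresholds for random MLPs:} Theorem~\ref{thm:random} proves that linearly many examples suffice for the two-layer random ReLU networks of \citet{li2023}. It shows that this fails at every greater depth, and it gives the limiting success probability there.
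\end{itemize}

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:main} states the main theorem. Sections~\ref{sec:opt} and~\ref{sec:random} treat lower bounds and random networks. Sections~\ref{sec:related} and~\ref{sec:discuss} cover earlier work and limitations. All proofs are in the appendix.

\section{Preliminaries and Setup}\label{sec:setup}

\emph{Notation.} We write $[n]=\{1,\dots,n\}$ and $(z)_+=\max(z,0)$. A vector $\vv$ has entries $\vv[j]$ and Euclidean norm $\|\vv\|$, and $\bm e_m$ is the $m$th standard basis vector. The standard normal density and distribution function are $\varphi$ and $\Phi$. Logarithms are natural.

\subsection{MLPs and Chain-of-thought Prompts}

An $L$-layer MLP $f$ has widths $d_0,\dots,d_L\le k$, where $k\ge2$, and slopes $\alpha_1,\dots,\alpha_L\in[0,1]$. An input $\x_i$ generates the chain
\[
\s_i^0=\x_i,\qquad \s_i^\ell=\phi_\ell(\W_\ell\s_i^{\ell-1}),\qquad \phi_\ell(z)=\max(\alpha_\ell z,z),
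\]
which ends in $f(\x_i)=\s_i^L$. Slope $0$ gives ReLU and slope $1$ gives a linear layer. The widths and slopes are known, and the weights are not. The CoT prompt is
\[
\bm p_n(f)=(\s_i^0,\s_i^1,\dots,\s_i^L)_{i=1}^n,
\]
with one token per vector. We reserve the index $i=0$ for the test example. An \emph{instance} consists of $f$ and $\x_0,\dots,\x_n$. It is \emph{$B$-bounded} if all weights and input entries lie in $[-B,B]$.

\subsection{Step-by-step Prediction}

We use the CoT-I/O scheme of \citet{li2023}, in which the transformer reads its own outputs:
\[
\hat\s^0=\x_0,\qquad \hat\s^\ell=\TF(\bm p_n(f),\hat\s^0,\dots,\hat\s^{\ell-1}),\quad \ell\in[L].
\]
The prediction is \emph{$\eps$-accurate} if $\|\hat\s^\ell-\s_0^\ell\|\le\eps$ for all $\ell$. In lower bounds, a \emph{predictor} is any measurable, possibly randomized function of $(\bm p_n(f),\x_0)$.

\section{Provable Learning of ReLU MLPs via Chain-of-Thought}\label{sec:main}

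A ReLU observation $y=(\w^\top\vu)_+$ cannot be inverted, but it always satisfies $y^2=\w^\top(y\vu)$. Multiplication by $y$ thus keeps the examples on which the neuron is active and erases the others. We use this as a second filter, applied to each neuron.

\begin{definition}[Filtered data and coverage]\label{def:cover}
Consider neuron $j$ of layer $\ell$, with weight vector $\w$. For $0\le i\le n$ let $\vu_i=\s_i^{\ell-1}$, $y_i=\s_i^\ell[j]$, and
\[
(\va_i,b_i)=\begin{cases}(y_i\vu_i,\ y_i^2)&\text{if }\alpha_\ell=0,\\ (\vu_i,\ \phi_\ell^{-1}(y_i))&\text{if }\alpha_\ell>0,\end{cases}
\qquad\text{so that } b_i=\w^\top\va_i.
\]
The neuron is \emph{covered} if $\va_0=\sum_{i=1}^nc_i\va_i$ for some $\bm c\in\R^n$, and \emph{$\tau$-covered} if we can take $\|\bm c\|^2\le\tau$. Let $\Cc$ be the event that all neurons are covered.
\end{definition}

A ReLU neuron that is inactive on the test input has $\va_0=\bm0$ and is always covered. The sample complexity will be governed by
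\begin{equation}\label{eq:D}
D=\sum_{\ell:\,\alpha_\ell=0}d_{\ell-1}d_\ell+\sum_{\ell:\,\alpha_\ell>0}d_{\ell-1}.
\end{equation}

\begin{theorem}[CoT without condition numbers]\label{thm:main}
Fix the widths, the slopes, $n\ge1$, $B\ge1$, $\tau\ge k$ and $\eps\in(0,1)$. There is a softmax transformer $\TF$, with or without a causal mask, that has $O(\log k)$ layers. Its embedding dimension, number of heads and feedforward width are polynomial in $k$, $L$ and $\log(nB\tau/\eps)$. On $B$-bounded instances it has the following properties.
\begin{enumerate}
\item \textbf{Filtering.} At step $\ell$, after a constant number of layers, the last token holds $\sum_{i=1}^n\va_i\va_i^\top$ and $\sum_{i=1}^nb_i\va_i$ for every neuron of layer $\ell$, up to entrywise error $\eps$.
\item \textbf{Regression.} If all neurons are $\tau$-covered, the prediction is $\eps$-accurate.
\item \textbf{Sample complexity.} For every $f$ and every exchangeable, for example i.i.d., sequence $\x_0,\dots,\x_n$,
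\[
\PP(\text{the prediction is not $\eps$-accurate})\le\frac{D}{n+1}.
\]
\end{enumerate}
All implied constants are absolute.
\end{theorem}

\begin{remark}
Part 2 contains the approximation guarantee in Theorem~1 of \citet{li2023}. There the slope is positive and each $\bm T_\ell=[\s_1^\ell\,\cdots\,\s_n^\ell]^\top$, $\ell<L$, has full column rank. All neurons are then $\tau$-covered once $\tau\ge\max_{\ell<L}\|\s_0^\ell\|^2/\sigma_{\min}(\bm T_\ell)^2$. Conditioning has no effect on our depth and affects our width only polylogarithmically. Part 3 holds already for $\tau=k$ and assumes nothing about the features. It shows that $D/\delta$ examples give failure probability at most $\delta$, at every resolution.
\end{remark}

The construction in Appendix~\ref{app:construction} has three components. (i) Attention collects the two moments in part 1. (ii) For a small $\lambda>0$ and $\M=\lambda\I+\sum_{i=1}^n\va_i\va_i^\top$, the value of the neuron at $\vu$ is predicted as $\phi_\ell(h(\vu))$, where
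\begin{equation}\label{eq:rule}
h(\vu)=\Big(\sum_{i=1}^nb_i\va_i\Big)^{\!\top}\M^{-1}\vu-B\lambda\|\M^{-1}\vu\|_1 .
\end{equation}
The penalty ensures $h(\vu)\le\w^\top\vu$. An inactive ReLU neuron is therefore predicted correctly, although its inactive examples were discarded. (iii) The inverse is computed by a parallel determinant algorithm, and one layer of softmax heads performs the only division.

\section{Optimality of the Construction}\label{sec:opt}

The inactive examples impose linear inequalities on the weights, and our transformer ignores them. The next theorem shows that this loses essentially nothing. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Matching lower bounds]\label{thm:opt}
\leavevmode
\begin{enumerate}
\item \textbf{Worst case.} Let $L\ge2$, $d_0=\dots=d_{L-1}=k\ge14$, $d_L=1$ and $\eps<1/2$, and let all slopes equal $\alpha\in[0,1)$. There are $B=B(k,L,\alpha)$ and an exchangeable input law with the following property. For every predictor $\hat y$ there is an MLP $f$ such that the instances are $B$-bounded and
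\[
\PP\big(|\hat y-f(\x_0)|>\eps\big)\ge(1-2\eps)\Big(1-\frac{13}k\Big)\min\Big\{1,\frac D{n+1}\Big\}.
\]
For i.i.d.\ inputs the same holds with an additional factor $1/e$.
\item \textbf{Every continuous prior.} Fix any widths, slopes and $n$. Let the weights have a joint density and be independent of the inputs. As $\eps\to0$, the supremum over predictors of the probability of being $\eps$-accurate tends to $\PP(\Cc)$. For any $\eps,\delta\in(0,1)$, the transformer of Theorem~\ref{thm:main} with $B$ and $\tau$ large enough is $\eps$-accurate with probability at least $\PP(\Cc)-\delta$.
\end{enumerate}
\end{theorem}

Even at constant accuracy, the worst-case sample complexity of CoT is thus $\Theta(Lk)$ for every slope in $(0,1)$ and $\Theta(Lk^2)$ for slope $0$. In particular, the rank assumption behind the bound $n>\max_\ell d_\ell$ of \citet[Remark~1]{li2023} cannot be dropped.

\section{Further Investigation on Random MLPs}\label{sec:random}

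By Theorem~\ref{thm:opt}, the sample complexity of a random MLP at arbitrary resolution is determined by $\PP(\Cc)$. We now compute the limit of this probability.

\textbf{Model.} Fix $L\ge2$ and $c\in(0,1]$, and let $k\to\infty$ with $ck\le d_0,\dots,d_{L-1}\le k$. Layers $1,\dots,L-1$ use ReLU, and layer $L$ is a single linear neuron. Inputs are i.i.d.\ $\mathcal N(\bm0,\I)$. Weights are independent centered Gaussians whose positive variance depends only on the layer. For $L=2$ this is the data model in the experiments of \citet{li2023}. Define
\[
\Kc(r)=\frac{\sqrt{1-r^2}+(\pi-\arccos r)\,r}{\pi},\qquad \rho_0=0,\qquad \rho_{\ell+1}=\Kc(\rho_\ell).
\]
Here $\Kc$ is the arc-cosine kernel \citep{cho2009}. Since $\Kc(1)=1$ and $\Kc'(r)=1-\arccos(r)/\pi$, the sequence $\rho_\ell$ increases strictly to $1$.

\begin{theorem}[Thresholds for Gaussian MLPs]\label{thm:random}
Let $t\in(0,\infty)$ and $\rho=\rho_{L-2}$.
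\begin{enumerate}
\item \textbf{Two layers.} Let $L=2$ and $n/\max(2d_0,d_1)\to t$. Then $\PP(\Cc)\to1$ if $t>1$, and $\PP(\Cc)\to0$ if $t<1$.
\item \textbf{Three or more layers.} Let $L\ge3$ and $n/n_\star\to t$, where
\[
n_\star=d_{L-2}\,\Big(d_{L-1}\sqrt{\rho(1-\rho)}\Big)^{\rho}\,(4\pi\rho\log k)^{1/2-\rho}.
\]
Then $\PP(\Cc)\to\exp(-t^{-1/\rho})$.
\end{enumerate}
The same limits hold for the best probability of predicting only the output $f(\x_0)$ within $\eps$, when $\eps\to0$ before $k\to\infty$.
\end{theorem}

For $L=2,3,4,5$, the exponents $1+\rho$ are about $1$, $1.318$, $1.494$ and $1.605$. The reason is that hidden features share a common direction, so a neuron pointing against it is seldom active. Among the last hidden neurons that fire on the test input, the least active one fires on a fraction $k^{-\rho+o(1)}$ of the examples. It needs about $d_{L-2}$ active examples. The main work, in Appendix~\ref{app:random}, is to show that this count decides coverage even though the filtered feature matrices can be singular.

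\section{Related Work}\label{sec:related}

The closest work is \citet{li2023}, from which we take the setting and the idea of filtering by layer. Their oracle comes from \citet{akyurek2023} and \citet{giannou2023}, who also obtain multiplication by expanding a smooth nonlinearity. Second-order constructions later solved in-context linear regression in depth $O(\log\kappa+\log\log(1/\eps))$ \citep{fu2023,giannou2024,vladymyrov2024,lutz2025}. Using them as the oracle reduces the depth, but still excludes ReLU and still depends on $\kappa$. Our inversion routine is that of \citet{csanky1976}. Gradient methods can fit a ReLU neuron without conditioning assumptions, with guarantees whose sample size and iteration count are polynomial in $1/\eps$ \citep{kakade2011}. \citet{bai2023} implement gradient descent for generalized linear models in context.

Learning from CoT supervision has also been studied outside the in-context setting \citep{malach2024,joshi2025}. When all steps share one predictor, \citet{hanneke2026} obtain sample bounds independent of the chain length. Our layers have separate weights, and Theorem~\ref{thm:opt} shows that linear dependence on $L$ is then necessary. \citet{magen2026} learn ReLU network classifiers from all their activations in polynomial time. They use the fact that consistency with a ReLU neuron is a linear program \citep[see also][]{manurangsi2018}, together with generalization bounds for networks. Our rule needs no linear program, runs in logarithmic depth, and has an optimal error probability.

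Several of our tools are classical. Predicting only on the span of the data is the idea behind closure algorithms \citep{helmbold1990} and KWIK learning \citep{li2008}, and confidence penalties for ridge regression are standard in bandits \citep{abbasi2011}. The leave-one-out count follows \citet{haussler1994}, and the unseen-point lower bound follows \citet{ehrenfeucht1989}. For random networks, kernel concentration is known from \citet{daniely2016}, and \citet{luther2019} describe the decay of variation across inputs that unbalances deep neurons. Our rank estimate uses the trace bound \citep[see][]{alon2009} and a local linearization in the weights, as in work on memory capacity \citep{madden2024}.

\section{Conclusion, Limitations, and Discussion}\label{sec:discuss}

Filtering by neuron lets a transformer of depth $O(\log k)$ learn any bounded ReLU or leaky ReLU MLP from an optimal number of CoT examples. For random ReLU networks at arbitrary resolution, that number is linear in the width with one hidden layer and superlinear with more.

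Like the theorem it improves, ours is an existence result for noiseless prompts and real arithmetic, and it uses large transformer weights. Our width is polynomial in $k$. On well-conditioned leaky ReLU instances, second-order solvers are narrower and can be shallower. The lower bounds in Theorem~\ref{thm:random} concern vanishing $\eps$, and fewer examples may suffice for random networks at fixed $\eps$. Can width $O(k)$ attain the bound $D/(n+1)$ in comparable depth? Do trained transformers filter by neuron?

\appendix

\section{Construction}\label{app:construction}

\subsection{Architecture and Positional Encodings}

Tokens are the columns of a matrix $\X$. As in \citet{li2023}, a layer computes
\[
\bm Y=\X+\sum_h\W_V^h\X\,\mathrm{softmax}\big((\W_K^h\X)^\top\W_Q^h\X\big)
\]
and returns $\bm Y+\W''(\W'\bm Y+\bm b'\one^\top)_++\bm b''\one^\top$. For the query at position $p$, the softmax runs over the \emph{visible} positions $q$. These are all positions, or only those with $q\le p$ under a causal mask.

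The token at position $p\ge1$ consists of its vector padded with zeros to length $k$, the encoding $(1,p,p^2,\ell(p),\ell(p)^2)$, and work registers initialized to zero. Here $\ell(p)=(p-1)\bmod(L+1)$ is its layer index. Encodings are never overwritten. At step $\ell$, the output consists of the first $d_\ell$ of $k$ designated registers of the last token. We pad the MLP weights with zeros in the same way.

\subsection{Some Useful Operations}

Let $\sigma(z)=1/(1+e^{-z})$. A \emph{program} is a sequence of \emph{stages}, each a set of instructions executed in parallel. An instruction reads affine functions $z,z'$ of the existing registers. At each position $p$ it writes one of the following to a new register:
\begin{enumerate}
\item[(a)] $z_p$ or $(z_p)_+$;
\item[(b)] $z_{\max(p-1,1)}$;
\item[(c)] the average of $z_q$ over the visible $q$ that minimize $|\ell(q)-\ell(p)-1|$;
\item[(d)] $\sigma(z_p)$;
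\item[(e)] $z_pz'_p$.
\end{enumerate}
Under a causal mask, (d) and (e) write $0$ at position $1$. We never use those values.

\begin{lemma}\label{lem:program}
A program with $S$ stages and $m$ instructions can be approximated arbitrarily well, in all registers and uniformly on any compact set of inputs of bounded length, by $S$-layer transformers whose embedding dimension, number of heads and feedforward width are $O(k+m)$.
\end{lemma}
\begin{proof}
The feedforward sublayer computes (a) exactly. For (b) and (c), use a head with value $z_q$ and logit $-\Lambda(q-p+1)^2$ or $-\Lambda(\ell(q)-\ell(p)-1)^2$, respectively. For (d), use value $q-1$ and logit $-\Lambda(q-\frac32)^2+z_p(q-1)$, which concentrates on $q\in\{1,2\}$. These logits are bilinear in the two tokens. As $\Lambda\to\infty$, the heads converge to the instructions locally uniformly. Instruction (e) needs four heads of type (d), since $\sigma''(1)\ne0$ and, locally uniformly,
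\[
zz'=\lim_{\theta\to0}\frac{\sigma(1+\theta z+\theta z')-\sigma(1+\theta z)-\sigma(1+\theta z')+\sigma(1)}{\theta^2\sigma''(1)}.
\]
With the encodings fixed, each stage is therefore a continuous map and a locally uniform limit of single layers of fixed size. Such limits are preserved under composition.
\end{proof}

\begin{lemma}[\citealp{csanky1976}]\label{lem:det}
If a token holds $\M\in\R^{k\times k}$, then $O(\log k)$ stages with $k^{O(1)}$ instructions compute $\det\M$ and the adjugate $\adj\M$.
\end{lemma}
\begin{proof}
We recall the argument. A matrix product takes two stages, so doubling gives the first $k$ powers of a matrix in $O(\log k)$ stages. Write $\det(z\I-\M)=z^k+\sum_{i=1}^kc_iz^{k-i}$. Newton's identities read
\[
c_i+\frac1i\sum_{m=1}^{i-1}c_m\tr\M^{i-m}=-\frac1i\tr\M^i .
\]
This linear system has matrix $\I+\bm Q$ with $\bm Q$ strictly lower triangular. Its inverse $\sum_{m<k}(-\bm Q)^m$ is again found by doubling. Then $\det\M=(-1)^kc_k$, and Cayley--Hamilton gives $\adj\M=(-1)^{k-1}(\M^{k-1}+c_1\M^{k-2}+\dots+c_{k-1}\I)$.
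\end{proof}

Division takes a constant number of stages, by a classical telescoping identity.

\begin{lemma}\label{lem:recip}
For $x>0$ and every integer $J\ge1$,
\[
\Big|\frac1x-\sum_{m=-J}^{J-1}2^m\sigma(-2^mx)\Big|\le2^{-J}\Big(\frac12+\frac2{x^2}\Big).
\]
\end{lemma}
\begin{proof}
The function $\psi(t)=t/(e^{tx}-1)$ satisfies $\psi(t)-\psi(2t)=t\sigma(-tx)$. The sum thus equals $\psi(2^{-J})-\psi(2^J)$. Now use $1-z/2\le z/(e^z-1)\le1$ for the first term and $e^z-1\ge z^2/2$ for the second.
\end{proof}

\subsection{Results on Filtering and Regression}

Set
\[
\eta=\frac{\eps}{2\sqrt k\,(2Bk)^L},\qquad \lambda=\frac{\eta^4}{4B^2k\tau},\qquad R=B(3Bk)^L.
\]
Let $G_\ell(\vu)$ be the vector of the values $\phi_\ell(h(\vu))$ from \eqref{eq:rule}, over the neurons of layer $\ell$.

\begin{lemma}\label{lem:implement}
There is a transformer of the size stated in Theorem~\ref{thm:main} with the following property. On a $B$-bounded prompt followed by $\hat\s^0,\dots,\hat\s^{\ell-1}$ with entries in $[-R,R]$, it satisfies part 1 of the theorem and outputs $G_\ell(\hat\s^{\ell-1})$ up to entrywise error $\eta$.
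\end{lemma}
\begin{proof}
By Lemma~\ref{lem:program}, it suffices to give a program that filters exactly and has output error at most $\eta/2$. Any function of $\ell(p)$ is computed by $O(L)$ instructions of type (a), through piecewise linear interpolation.

\textbf{Step 1: Filter by neuron.} Each token copies the vector $\vu$ of its predecessor by (b). A token with layer index $\ell'\ge1$ computes $\chi=\one\{\alpha_{\ell'}=0\}$ and $\iota=1/\alpha_{\ell'}$, with $\iota=0$ if $\alpha_{\ell'}=0$. For each entry $y$ of its own vector it forms
\[
\va=(1-\chi+\chi y)\,\vu,\qquad b=(1-\chi+\chi y)\big((y)_+-\iota(-y)_+\big),
\]
and then $\va\va^\top$ and $b\va$. On prompt tokens these agree with Definition~\ref{def:cover}.

\textbf{Step 2: Filter by layer.} The last token has layer index $\ell-1$. The tokens with index $\ell$ are exactly $\s_1^\ell,\dots,\s_n^\ell$. Instruction (c), scaled by $n$, therefore gives the last token both moments of every neuron. So far we have used a constant number of stages.

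\textbf{Step 3: Predict.} For all neurons in parallel, Lemma~\ref{lem:det} gives $\det\M$ and
\[
H=\Big(\sum_{i=1}^nb_i\va_i\Big)^{\!\top}\adj(\M)\,\hat\s^{\ell-1}-B\lambda\|\adj(\M)\,\hat\s^{\ell-1}\|_1 .
\]
We have $h(\hat\s^{\ell-1})=H/\det\M$ and $\det\M\ge\lambda^k$. The true features have entries at most $R$ in absolute value, so $\|\va_i\|_\infty\le R^2$ and $|b_i|=|\w^\top\va_i|\le BkR^2$. Hence $|H|\le(nR)^{O(k)}$. Lemma~\ref{lem:recip} with $J=O(k\log(nR/\lambda))$ then gives $H/\det\M$ within $\eta/2$. Finally, apply the $1$-Lipschitz map $\phi_\ell(z)=(z)_+-\alpha_\ell(-z)_+$. The program has $O(\log k)$ stages and polynomially many instructions.
\end{proof}

\begin{lemma}\label{lem:rule}
On a $B$-bounded instance, $G_\ell(\bm0)=\bm0$ and $G_\ell$ is $2Bk$-Lipschitz in $\|\cdot\|_\infty$. If a neuron of layer $\ell$ satisfies
\begin{equation}\label{eq:lev}
\va_0^\top\M^{-1}\va_0\le\tau,
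\end{equation}
then $|\phi_\ell(h(\vu_0))-y_0|\le\eta$.
\end{lemma}
\begin{proof}
Put $\vr(\vu)=\lambda\M^{-1}\vu$. Since $\sum_ib_i\va_i=(\M-\lambda\I)\w$, we have $h(\vu)=\w^\top(\vu-\vr(\vu))-B\|\vr(\vu)\|_1$. Both $\lambda\M^{-1}$ and $\I-\lambda\M^{-1}$ have operator norm at most $1$. Thus $|h(\vu)-h(\vu')|\le2B\sqrt k\|\vu-\vu'\|\le2Bk\|\vu-\vu'\|_\infty$, which proves the first claim. From $\|\w\|_\infty\le B$ we also get
\[
\w^\top\vu-2B\|\vr(\vu)\|_1\le h(\vu)\le\w^\top\vu .
\]
Under \eqref{eq:lev}, $\|\vr(\va_0)\|^2\le\lambda\va_0^\top\M^{-1}\va_0\le\lambda\tau$, so $2B\|\vr(\va_0)\|_1\le\eta^2$. There are three cases. If $\alpha_\ell>0$, then $\va_0=\vu_0$ and the error is at most $\eta^2\le\eta$. If $\alpha_\ell=0$ and $y_0=0$, then $h(\vu_0)\le0$ and the error is zero. If $\alpha_\ell=0$ and $y_0>0$, the prediction lies in $[0,y_0]$ and $\vr(\vu_0)=\vr(\va_0)/y_0$. The error is then at most $\min(y_0,\eta^2/y_0)\le\eta$.
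\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the transformer of Lemma~\ref{lem:implement}. By induction, $\|\hat\s^\ell\|_\infty\le2Bk\|\hat\s^{\ell-1}\|_\infty+\eta\le B(3Bk)^\ell$. That lemma therefore applies at every step, and part 1 follows. If \eqref{eq:lev} holds for all neurons, Lemma~\ref{lem:rule} gives
\[
\|\hat\s^\ell-\s_0^\ell\|_\infty\le2Bk\|\hat\s^{\ell-1}-\s_0^{\ell-1}\|_\infty+2\eta .
\]
Hence $\|\hat\s^\ell-\s_0^\ell\|\le2\eta\sqrt k(2Bk)^\ell\le\eps$ for all $\ell$. It remains to verify \eqref{eq:lev}.

For part 2, let $\bm A=[\va_1\,\cdots\,\va_n]$ and $\va_0=\bm{Ac}$ with $\|\bm c\|^2\le\tau$. Then \eqref{eq:lev} follows from $\bm A^\top(\lambda\I+\bm{AA}^\top)^{-1}\bm A\preceq\I$.

For part 3, fix a neuron of layer $\ell$ and write $d=d_{\ell-1}$. For $0\le i\le n$ define $\omega_i=\va_i^\top(\M+\va_0\va_0^\top)^{-1}\va_i$. These variables are exchangeable and nonnegative. Their sum is at most the rank of $\sum_{i=0}^n\va_i\va_i^\top$, and so at most $d$. Hence at most $d$ of them exceed $d/(d+1)$. By the Sherman--Morrison formula, $\omega_0=z/(1+z)$ with $z=\va_0^\top\M^{-1}\va_0$. Since $\tau\ge d$,
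\[
\PP(z>\tau)\le\PP\Big(\omega_0>\frac d{d+1}\Big)\le\frac d{n+1}.
\]
If $\alpha_\ell>0$, all neurons of the layer share the same $\va_i$, so this is one event for the whole layer. A union bound gives $D/(n+1)$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Worst-case Networks}

\begin{proof}[Proof of Theorem~\ref{thm:opt}, part 1]
We build MLPs with free weights $\theta_z\in[0,1]$ and fixed inputs $\x^{(z)}$, where $z$ ranges over $D_0\ge(1-13/k)D$ indices. The chain of $\x^{(z)}$ will depend on the free weights only through $\theta_z$. Its output will be $\theta_z$ plus a constant.

Each layer $0\le\ell<L$ has a \emph{block} of $K$ coordinates, some \emph{controls}, and an \emph{accumulator}. Block coordinate $i\in[K]$ has value $h_i^\ell$ and \emph{address} $\ell K+i$. Controls are nonnegative and are copied from layer to layer. The accumulator starts at $0$ and stays nonnegative. Layer $L$ consists of the accumulator alone.

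\textbf{Step 1: ReLU.} Let $K=k-6$. For $z=(t,j,m)\in[L-1]\times[K]^2$ put
\[
P_z(u)=\big(u-(t-1)K-m\big)^2\,\big(u-tK-j\big)^2 .
\]
The five controls of $\x^{(z)}$ are the absolute values of the coefficients of $P_z$. The coefficients alternate in sign and the leading one is $1$. For each $u$, the number $1-3P_z(u)$ is therefore a fixed linear function of the controls. The input block is $\bm e_m$ if $t=1$ and zero otherwise. For $\ell\in[L-1]$ define
\[
h_i^\ell=\Big(\sum_{m'=1}^K\theta_{(\ell,i,m')}h_{m'}^{\ell-1}+1-3P_z(\ell K+i)\Big)_+ .
\]
We have $P_z\ge1$ at every integer other than its two roots. By induction on $\ell$, the only nonzero block values are $h_m^{t-1}=1$ and $h_j^t=1+\theta_z\le2$. The accumulator adds the block of the preceding layer, so the output is $2+\theta_z$. Here $D_0=(L-1)(k-6)^2$ and $D=(L-1)k^2+k$, so $D_0\ge(1-13/k)D$.

\textbf{Step 2: Leaky ReLU.} Let $K=k-3$, and let $\phi$ be the common activation. The indices $z$ are the addresses $\ell K+i$ with $0\le\ell<L$ and $1<i<K$. The controls of $\x^{(z)}$ are $(z,1)$. In every layer, including the input, set $h_i^\ell=\phi(z-\ell K-i)$. Then
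\[
h_{i-1}^\ell-2h_i^\ell+h_{i+1}^\ell=(1-\alpha)\one\{z=\ell K+i\}.
\]
The accumulator of layer $\ell+1$ adds these second differences with weights $\theta_{\ell K+i}/(1-\alpha)$. The output is $\theta_z$. Here $D_0=L(k-5)$ and $D=Lk$.

\textbf{Step 3: The input law.} Let $q=\min(D_0,n+1)$. Form a list of $q$ distinct inputs $\x^{(z)}$ and $n+1-q$ zero vectors, whose chains are zero. Draw the $\theta_z$ independently and uniformly from $[0,1]$. Suppose the test input is some $\x^{(z)}$ absent from the prompt. Then $\theta_z$ is still uniform given the data, so any predictor fails with probability at least $1-2\eps$.

If the inputs are a random ordering of the list, this situation has probability $q/(n+1)$. If they are drawn independently and uniformly from the list, it has probability $\frac q{n+1}(1-\frac1{n+1})^n\ge\frac q{e(n+1)}$. Some fixed choice of the $\theta_z$ has failure probability at least the average.
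\end{proof}

\subsection{Continuous Priors}

\begin{lemma}\label{lem:uncovered}
Let the weights have a joint density and be independent of the inputs, and fix a neuron. The probability that it is uncovered and its test value is predicted within $\eps$ tends to $0$ as $\eps\to0$, uniformly over predictors. If the neuron is a ReLU in layer $L-1$ and layer $L$ is a single linear neuron, the same holds for predicting $f(\x_0)$.
\end{lemma}
\begin{proof}
Let $\w$ be the weight vector of the neuron, and $\ell$ its layer. For $A\subseteq[n]$ let $V=\spn\{\vu_i:i\in A\}$. For ReLU, let $E_A$ be the event that the neuron is uncovered and $A=\{i\in[n]:y_i>0\}$. For positive slope, take only $A=[n]$ and let $E_A$ be the event that the neuron is uncovered. In both cases $\vu_0\notin V$ on $E_A$.

Let $\Gc$ be generated by the inputs, all other weights, the predictor's randomness, and the projection of $\w$ onto $V$. This projection determines $y_i$ for $i\in A$, and on $E_A$ the other prompt values $y_i$ vanish. So on $E_A$ the whole prompt, and hence the prediction, agrees with a $\Gc$-measurable variable. A correct prediction confines $\w^\top\vu_0$ to a $\Gc$-measurable interval. Its length is at most $2\eps/\alpha_\ell$ for positive slope. For ReLU it is $2\eps$, since $y_0>0$ on $E_A$. In the last case of the lemma it is $2\eps/|v|$, where $v$ is the output weight of the neuron, which is nonzero almost surely.

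When $\vu_0\notin V$, the conditional law of $\w^\top\vu_0$ given $\Gc$ has a density that does not depend on the predictor. The largest mass it gives to an interval of this length tends to $0$. Apply dominated convergence and sum over $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}, part 2]
Summing Lemma~\ref{lem:uncovered} over the neurons bounds the limit by $\PP(\Cc)$. As $B,\tau\to\infty$, the event that the instance is $B$-bounded with all neurons $\tau$-covered increases to $\Cc$. Part 2 of Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Analysis of Random MLPs}\label{app:random}

Coverage is invariant under positive rescaling of a layer, so we take all weights to be standard Gaussian. Extend the inputs to an i.i.d.\ sequence $\x_0,\dots,\x_N$ with $N=k^3$, and put
\[
\gamma=\frac{\log k}{\sqrt k},\qquad \delta=\frac{1-\rho}{10}.
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if, for each fixed $C$, it fails with probability at most $k^{-C}$ for all large $k$. This is understood uniformly in the sets and conditioning values involved, so polynomially many such events can be intersected. Implied constants may depend on $L$, $c$ and the fixed parameter $\eta$ below.

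\subsection{Feature Geometry and Firing Rates}

\begin{lemma}\label{lem:geometry}
W.o.p.\ every layer $0\le\ell<L$ is \emph{regular}, in the following sense. The vectors $\s_0^\ell,\dots,\s_N^\ell$ are nonzero. Their normalizations $\bar\s_i$ satisfy $\|\bar\s_i\|_\infty=O(\gamma)$, and $\bar\s_i^\top\bar\s_{i'}=\rho_\ell+O(\gamma)$ for $i\ne i'$.
\end{lemma}
\begin{proof}
By Bernstein's inequality, an average of at least $ck$ independent variables of bounded subexponential norm is w.o.p.\ within $\gamma$ of its mean. Also, a standard Gaussian is w.o.p.\ at most $\log k$ in absolute value. This proves the case $\ell=0$. Given layer $\ell$, the entries of $\s_i^{\ell+1}/\|\s_i^\ell\|$ are $(\w^\top\bar\s_i)_+$ for independent Gaussian rows $\w$. We have $\E(\w^\top\bar\s_i)_+(\w^\top\bar\s_{i'})_+=\frac12\Kc(\bar\s_i^\top\bar\s_{i'})$, also when $i=i'$ \citep{cho2009}. Since $\Kc$ is $1$-Lipschitz, the same two facts give the induction step.
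\end{proof}

Consider a regular layer $\ell\le L-2$. Let $\bm\mu$ be the unit vector along $\sum_{i=0}^N\bar\s_i$ if $\ell\ge1$, and let $\bm\mu=\bm0$ if $\ell=0$. The average of the $\bar\s_i$ has squared norm $\rho_\ell+O(\gamma)$, and its inner product with each $\bar\s_i$ is also $\rho_\ell+O(\gamma)$. Hence
\begin{equation}\label{eq:decomp}
\bar\s_i=\big(\sqrt{\rho_\ell}+O(\gamma)\big)\bm\mu+\big(\sqrt{1-\rho_\ell}+O(\gamma)\big)\vv_i,
\end{equation}
where the $\vv_i\perp\bm\mu$ are unit vectors with $|\vv_i^\top\vv_{i'}|=O(\gamma)$ for $i\ne i'$. For a neuron of layer $\ell+1$, write its weights as $\w=g\bm\mu+\w^\perp$ with $g=\w^\top\bm\mu$. Define its \emph{rate} by
\[
p=\Phi(\beta_\ell g),\qquad \beta_\ell=\sqrt{\rho_\ell/(1-\rho_\ell)}.
\]
The neuron is \emph{rare} if $p<k^{-1+6\delta}$, \emph{saturated} if $p>1-k^{-\delta/2}$, and \emph{moderate} otherwise. Neurons of layer $1$ have rate $1/2$. We give the output neuron rate $1$ and call it active on every example. Hidden neurons that follow an irregular layer are assigned rate $1/2$, a choice that affects no limit.

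\begin{lemma}\label{lem:count}
Condition on a regular layer $\ell\le L-2$ and on $g$ with $|g|\le\log k$. For each fixed $S\subseteq[N]$ and $\theta\in[0,k^{-1/4}]$, w.o.p.
\[
\big|\#\{i\in S:\w^\top\bar\s_i>\theta\}-p|S|\big|\le k^{-\delta}p|S|+k^{5\delta}.
\]
\end{lemma}
\begin{proof}
Let $h=k^{-2\delta}\ge k^{-1/5}$, $z_0=-\beta_\ell g$, and $Y(z)=\#\{i\in S:\vv_i^\top\w^\perp>z\}$. By \eqref{eq:decomp}, the count in the lemma lies between $Y(z_0+h)$ and $Y(z_0-h)$.

Let $z=z_0\pm2h$, so that $z=O(\log k)$. The inequality $\varphi(x)\le(1+|x|)\Phi(-x)$ gives $\Phi(-z)=p(1+O(h\log k))$. For two standard Gaussians with correlation $r$, the probability that both exceed $z$ has derivative $e^{-z^2/(1+r)}/(2\pi\sqrt{1-r^2})$ in $r$. For $r=O(\gamma)$ this is $O(\varphi(z)^2)=O(p^2\log^2k)$. Therefore
\[
\operatorname{Var}Y(z)=O\big(p|S|+\gamma\log^2k\cdot p^2|S|^2\big).
\]
We have $\sqrt{p|S|}\le hp|S|+1/h$ and $\gamma\log^2k=o(h^2)$. By Chebyshev's inequality, on a set of $\w^\perp$ of Gaussian measure at least $1/2$, both counts $Y(z_0\pm2h)$ equal $p|S|+O(h\log k\cdot p|S|+1/h)$.

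By Gaussian isoperimetry, $\w^\perp$ is w.o.p.\ within distance $\log k$ of this set. Suppose a displacement of norm at most $\log k$ changes $q$ of the values $\vv_i^\top\w^\perp$ by at least $h$. Its inner product with the suitably signed sum of these $\vv_i$ gives
\[
q^2h^2\le\log^2k\,\big(q+O(\gamma)q^2\big),
\]
so $q\le2h^{-2}\log^2k$. Thus w.o.p.\ the count differs from $p|S|$ by $O(h\log k\cdot p|S|+h^{-2}\log^2k)$, which is within the stated bound.
\end{proof}

\subsection{Results on Linear Independence}

The next lemma says that the activations of a new neuron avoid any fixed subspace of suitable dimension, unless the neuron is rare.

\begin{lemma}\label{lem:escape}
Fix $\eta\in(0,1)$ and condition as in Lemma~\ref{lem:count}. Fix $A\subseteq[N]$ with $ck\le|A|\le3k$, and a subspace $U\subseteq\R^A$. Suppose that
\begin{enumerate}
\item[(a)] the neuron is moderate and $\dim U\le|A|-\eta k$, or
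\item[(b)] the neuron is saturated and $\dim U\le k^{1-\eta}$.
\end{enumerate}
Then w.o.p.\ $\big((\w^\top\s_i^\ell)_+\big)_{i\in A}\notin U$.
\end{lemma}
\begin{proof}
Let $E$ be the event that the vector lies in $U$. Let $T\subseteq A$ be the set on which the neuron is active, with indicator vector $\bm\chi$. Let $\bm\Xi$ be the matrix whose rows are the projections of $\s_i^\ell$, $i\in A$, onto $\bm\mu^\perp$. These rows are positive multiples of the $\vv_i$.

\textbf{Step 1: Linearize.} For each fixed $T$, the condition $(\chi_i(g\bm\mu+\w^\perp)^\top\s_i^\ell)_{i\in A}\in U$ is affine in $\w^\perp$. It therefore holds either on a null set or everywhere. Hence, almost surely on $E$,
\begin{equation}\label{eq:range}
\operatorname{range}\big(\operatorname{diag}(\bm\chi)\bm\Xi\big)\subseteq U .
\end{equation}
We will combine this with the trace bound. If a symmetric $q\times q$ matrix has unit diagonal and its squared off-diagonal entries sum to $F$, then Cauchy--Schwarz for its eigenvalues gives
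\begin{equation}\label{eq:trace}
\operatorname{rank}\ge q^2/(q+F)\ge q-F .
\end{equation}
In case (b), Lemma~\ref{lem:count} gives $|T|\ge ck/2$ w.o.p. By \eqref{eq:trace}, the Gram matrix of $(\vv_i)_{i\in T}$ then has rank $\Omega(k/\log^2k)>\dim U$. This contradicts \eqref{eq:range} and proves (b).

In case (a), suppose that $\PP(E)\ge k^{-C}$ for a fixed $C$ and arbitrarily large $k$. Let $\nu$ be the law of $\w^\perp$ conditioned on $E$. Lemma~\ref{lem:count} still holds w.o.p.\ under $\nu$. Let $\bm\Sigma$ be the covariance matrix of $\bm\chi$ under $\nu$.

\textbf{Step 2: Most diagonal entries of $\bm\Sigma$ are large.} Put $p_i=\nu(i\in T)$. Taking expectations in Lemma~\ref{lem:count} gives, for each $S\subseteq A$,
\[
\Big|\sum_{i\in S}p_i-p|S|\Big|\le k^{-\delta}p|S|+k^{5\delta}+1 .
\]
For $S=\{i:p_i<p/2\}$ this yields $|S|=O(k^{5\delta}/p)=o(k)$. For $S=\{i:1-p_i<(1-p)/2\}$ it yields $|S|=O(k^{5\delta}/(1-p))=o(k)$, because $1-p\ge k^{-\delta/2}$. Hence $\Sigma_{ii}\ge p(1-p)/4$ on a set $A'\subseteq A$ of size $|A|-o(k)$.

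\textbf{Step 3: The Frobenius norm of $\bm\Sigma$ is small.} Let $(T',\bm\chi')$ be an independent copy under $\nu$. Apply Lemma~\ref{lem:count} to both copies with $S=A$, and to the second copy with $S=T$. W.o.p.,
\[
\langle\bm\chi-p\one,\bm\chi'-p\one\rangle=\big(|T\cap T'|-p|T|\big)-p\big(|T'|-p|A|\big)=O(k^{1-\delta}p^2+k^{5\delta}).
\]
Since $0\preceq\bm\Sigma\preceq\E_\nu(\bm\chi-p\one)(\bm\chi-p\one)^\top$, we have $\|\bm\Sigma\|_F^2\le\E\langle\bm\chi-p\one,\bm\chi'-p\one\rangle^2$. The neuron is moderate, so
\[
\frac{\|\bm\Sigma\|_F}{p(1-p)}=O(k^{1-\delta/2}).
\]

\textbf{Step 4: Compare dimensions.} By \eqref{eq:range}, the entrywise product
\[
\bm\Sigma\circ(\bm\Xi\bm\Xi^\top)=\E_\nu\big[\operatorname{diag}(\bm\chi-\E_\nu\bm\chi)\,\bm\Xi\bm\Xi^\top\operatorname{diag}(\bm\chi-\E_\nu\bm\chi)\big]
\]
has range in $U$. Restrict it to $A'\times A'$ and rescale it to have unit diagonal. Its off-diagonal entries become $\Sigma_{ii'}\vv_i^\top\vv_{i'}/\sqrt{\Sigma_{ii}\Sigma_{i'i'}}$. By Steps 2 and 3, their squares sum to $O(\gamma^2k^{2-\delta})=o(k)$. Now \eqref{eq:trace} gives $\dim U\ge|A|-o(k)$, a contradiction.
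\end{proof}

\subsection{Results on Coverage}

\begin{lemma}\label{lem:span}
Fix $\eta\in(0,1)$. W.o.p.\ the following holds for every $0\le\ell<L$, every neuron of layer $\ell+1$, and every $n'\le N$ with $n'p\ge(1+\eta)d_\ell$, where $p$ is the rate of the neuron. The space $V=\spn\{\va_1,\dots,\va_{n'}\}$ equals $\R^{d_0}$ if $\ell=0$. If $\ell\ge1$, it contains $\bm e_m$ for every non-rare neuron $m$ of layer $\ell$. In both cases $\dim V\ge d_\ell-o(k)$.
\end{lemma}
\begin{proof}
Fix $n'$ and the neuron, with weights $\w$. If $\ell=0$, Lemma~\ref{lem:count} gives at least $d_0$ active examples, and any $d_0$ inputs are almost surely linearly independent.

Let $\ell\ge1$, and let $Z$ be the set of non-moderate neurons in layer $\ell$. It is empty for $\ell=1$. For $\ell\ge2$, given a regular preceding layer, membership requires $|g|=\Omega(\sqrt{\log k})$, and these events are independent across neurons. A Chernoff bound gives $|Z|\le k^{1-c'}$ w.o.p., for a constant $c'\in(0,1)$.

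Fix a neuron $m$ of layer $\ell$, with weights $\w'$. The active set of $\w$ depends on $\w'$, so we pass to a subset that does not. Let $\s_i^-$ be $\s_i^\ell$ with entry $m$ set to zero. Let $A_m$ consist of the first $\lceil(1+\eta/2)d_\ell\rceil$ indices $i\in[n']$ satisfying
\begin{equation}\label{eq:margin}
\w^\top\s_i^->k^{-1/3}\|\s_i^-\|,
\end{equation}
or of all such indices if there are fewer. For the output neuron, omit condition \eqref{eq:margin}. The set $A_m$ does not depend on $\w'$.

W.o.p.\ $|\w[m]|\le\log k$ and $\s_i^\ell[m]=O(\gamma)\|\s_i^\ell\|$ for all $i$. Then $\w^\top\bar\s_i>2k^{-1/3}$ implies \eqref{eq:margin}, and \eqref{eq:margin} implies $\w^\top\bar\s_i>0$. By Lemma~\ref{lem:count}, w.o.p.\ the condition $n'p\ge(1+\eta)d_\ell$ ensures that $A_m$ has its full size and contains only active examples.

For each neuron $m'$ of layer $\ell$ put $\bm f_{m'}=(\s_i^\ell[m'])_{i\in A_m}$. Condition on the inputs and on all weights except $\w'$. This fixes $A_m$, $Z\setminus\{m\}$, and every $\bm f_{m'}$ with $m'\ne m$. Apply Lemma~\ref{lem:escape} to layer $\ell-1$, with parameter $\min(c\eta/2,c')$. W.o.p., simultaneously for all $m$:
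\begin{enumerate}
\item[(a)] if $m$ is moderate, then $\bm f_m\notin\spn\{\bm f_{m'}:m'\ne m\}$;
\item[(b)] if $m$ is saturated, then $\bm f_m\notin\spn\{\bm f_{m'}:m'\in Z\setminus\{m\}\}$.
\end{enumerate}
Any $\bm z\perp V$ satisfies $\sum_{m'}\bm z[m']\bm f_{m'}=\bm0$ on every $A_m$. By (a), $\bm z$ is supported on $Z$. By (b), it is then supported on the rare neurons. Hence $V$ contains the claimed basis vectors, and $\dim V\ge d_\ell-|Z|$.
\end{proof}

A converse follows by exchangeability. Let $\Fc$ be generated by the weights and the unordered set $\{\x_0,\dots,\x_N\}$. All rates are $\Fc$-measurable.

\begin{lemma}\label{lem:few}
Fix $\eta\in(0,1)$. W.o.p., every non-rare neuron with input dimension $d$ and $np\le(1-\sqrt\eta)d$ satisfies
\[
\PP(\va_0\ne\bm0\text{ and the neuron is covered}\mid\Fc)\le2\sqrt\eta\,p .
\]
\end{lemma}
\begin{proof}
Let $\psi(i)=\PP(\bm0\ne\va_0\in\spn\{\va_1,\dots,\va_i\}\mid\Fc)$, which is nondecreasing in $i$. Put $n'=\lceil(1+\eta)d/p\rceil\le N$. Given $\Fc$, the inputs are in uniformly random order, so we may replace $\va_0$ by $\va_{i+1}$ in $\psi(i)$. Thus
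\[
(n'-n)\psi(n)\le\sum_{i=0}^{n'-1}\psi(i)=\E\big[\#\{i\in[n']:\va_i\ne\bm0\}-\dim\spn\{\va_1,\dots,\va_{n'}\}\,\big|\,\Fc\big].
\]
The variable on the right is always at most $N$. By Lemmas~\ref{lem:count} and~\ref{lem:span}, it is w.o.p.\ at most $\eta d+o(k)$. Markov's inequality then shows that its conditional expectation is w.o.p.\ at most $2\eta d$. Finally, $n'-n\ge\sqrt\eta\,d/p$.
\end{proof}

\subsection{The Limiting Probability}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Call a neuron \emph{test-active} if it is active on example $0$. Other neurons are always covered. On the event of Lemma~\ref{lem:span}, $\Cc$ therefore holds provided that
\begin{equation}\label{eq:suff}
\text{every test-active neuron is non-rare and satisfies } np\ge(1+\eta)d,
\end{equation}
where $d$ is its input dimension. Indeed, each hidden test vector $\s_0^\ell$ is then supported on non-rare neurons.

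\textbf{Step 1: Two layers.} The rates are $1/2$ and $1$. If $t>1$, then \eqref{eq:suff} holds for small $\eta$. If $t<1$, pass to a subsequence on which the same term attains $\max(2d_0,d_1)$.

Suppose that term is $2d_0$. By Lemma~\ref{lem:count}, w.o.p.\ every hidden neuron has fewer than $d_0$ active prompt examples. By Lemma~\ref{lem:geometry}, some hidden neuron is test-active. It is uncovered, because any $d_0$ inputs are linearly independent. If instead the term is $d_1$, Lemma~\ref{lem:few} shows that the output neuron is covered with probability at most $2\sqrt\eta+o(1)$, for every small $\eta$. This proves part 1.

\textbf{Step 2: Test-active neurons of low rate.} Let $L\ge3$ and $1\le\ell\le L-2$. Let $X_\ell(x)$ count the test-active neurons of layer $\ell+1$ with rate at most $x$. By \eqref{eq:decomp}, given $g$ with $|g|\le\log k$, a neuron is test-active with probability $\Phi(\beta_\ell g+O(\gamma\log k))=(1+o(1))p$. Hence, given a regular layer $\ell$ and for $x=k^{-\Theta(1)}$, the variable $X_\ell(x)$ is binomial. It has $d_{\ell+1}$ trials and success probability $(1+o(1))\Psi_\ell(x)$, where
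\[
\Psi_\ell(x)=\E_{g\sim\mathcal N(0,1)}\big[\Phi(\beta_\ell g)\one\{\Phi(\beta_\ell g)\le x\}\big].
\]
Write $\beta=\beta_\ell$ and $x=\Phi(-b)$. As $x\to0$, Mills' ratio gives $\varphi(b)\sim xb$ and $b^2\sim2\log(1/x)$. By l'H\^opital's rule and $\beta^{-2}=1/\rho_\ell-1$,
\begin{equation}\label{eq:Psi}
\Psi_\ell(x)=\int_{b/\beta}^\infty\Phi(-\beta u)\varphi(u)\,du\sim\frac{\beta x\,\varphi(b/\beta)}{(1+\beta^2)\,b}
\sim\sqrt{\rho_\ell(1-\rho_\ell)}\;x^{1/\rho_\ell}\Big(4\pi\log\frac1x\Big)^{\frac1{2\rho_\ell}-1}.
\end{equation}
Since $n=k^{1+\rho+o(1)}$, this has three consequences.
\begin{enumerate}
\item[(i)] $\E X_\ell(k^{-1+6\delta})\to0$ for all $\ell$, because $1-6\delta>\rho\ge\rho_\ell$. So with probability tending to $1$, no rare neuron is test-active.
\item[(ii)] For $\ell<L-2$, we have $\E X_\ell(2k/n)=k^{1-\rho/\rho_\ell+o(1)}\to0$.
\item[(iii)] For fixed $\theta>0$, the definition of $n_\star$ gives $d_{L-1}\Psi_{L-2}(\theta d_{L-2}/n)\to(\theta/t)^{1/\rho}$. Hence $\PP(X_{L-2}(\theta d_{L-2}/n)=0)\to\exp(-(\theta/t)^{1/\rho})$.
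\end{enumerate}

\textbf{Step 3: Matching bounds.} Layers $1$ and $L$ satisfy \eqref{eq:suff}, since $n/k\to\infty$. By (i), (ii), and (iii) with $\theta=1+\eta$,
\[
\liminf\PP(\Cc)\ge\exp\big(-((1+\eta)/t)^{1/\rho}\big).
\]
Now take $\theta=1-\sqrt\eta$. Among the neurons counted by $X_{L-2}(\theta d_{L-2}/n)$, consider those that are non-rare and covered. By Lemma~\ref{lem:few}, their expected number is at most
\[
2\sqrt\eta\,d_{L-1}\Psi_{L-2}(\theta d_{L-2}/n)+o(1)\le2\sqrt\eta\,t^{-1/\rho}+o(1).
\]
Together with (i) and (iii), this gives
\[
\limsup\PP(\text{all neurons of layer $L-1$ are covered})\le\exp\big(-(\theta/t)^{1/\rho}\big)+2\sqrt\eta\,t^{-1/\rho}.
\]
Letting $\eta\to0$ proves part 2.

\textbf{Step 4: The output alone.} By part 2 of Theorem~\ref{thm:opt}, the best probability of predicting $f(\x_0)$ within $\eps$ is at least $\PP(\Cc)$. By Lemma~\ref{lem:uncovered}, its limit as $\eps\to0$ is at most the probability that all neurons of layers $L-1$ and $L$ are covered. The upper bounds in Steps 1 and 3 used only these two layers, so the limits agree.
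\end{proof}

\end{document}
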